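# Capacity Limits Can Defeat the Eigenvalue Test for Two-Network Economic Dispatch: Hidden Oscillations and Undecidability

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the consensus-based economic dispatch algorithm that sends incremental costs over one directed network and power mismatches over another, where the networks need only share a root. We ask whether it must converge if its linearization is stable under every full or partial saturation that leaves some generator responsive. With exact communication, the answer is yes when the two weight matrices are doubly stochastic transposes of each other and either they are symmetric or the consensus step is at most 2/3. In general the answer is no, however large the gain margin of the linearizations. Eight agents suffice for an attracting cycle under exact communication. On a larger network, an oscillation persists under every compression rate once the consensus step and the gain are scaled down together. Finally, on one fixed microgrid with exact communication, convergence from a given initial dispatch is undecidable. The counterexamples contain agents with fixed output, and their networks depend on the prescribed margin.**

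***Index Terms*—Economic dispatch, capacity constraints, compressed communication, Kalman conjecture, undecidability.**

## I. Introduction

Economic dispatch (ED) allocates a demand among distributed energy resources (DERs) at least cost. In a widely used distributed solution, the agents average their incremental costs and correct them with a tracked power mismatch [2], [3]. Chen *et al.* [1] recently added compressed communication to this scheme. As in push-pull methods [4], they allow the two variables to travel over different networks that only have a common root.

The available convergence theorems for such networks require a sufficiently small gain [1], [4], [5]. The bound in [1] comes from norm estimates, and the simulation there uses a gain of $10^{-4}$. Exact worst-case rates of gradient tracking are known over classes of graphs and smooth strongly convex costs [6], but they do not identify the admissible gains of a given microgrid with capacity limits.

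There is an obvious candidate for a sharper condition. For quadratic costs, the uncompressed algorithm is linear except that DERs saturate, and a saturated DER has slope zero. One may therefore extend the eigenvalue analysis of [2] and check the iteration matrix for every combination of slopes. Two questions follow. *1) Does this eigenvalue test guarantee convergence, at least with a large safety factor? 2) If not, can another computation decide whether a run will converge?*

The first question is an instance of Kalman's conjecture [7]. The conjecture is false for general feedback systems [8]–[10] and for the heavy-ball method [11]. Saturated linear systems can also simulate Turing machines [12], and their stability is undecidable [13]. These results do not settle either question. Here the linear part is generated by two stochastic matrices, and the constructions of [12], [13] impose no stability on the linearizations. The contributions are as follows.

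1) The test is shown to guarantee convergence under exact communication when the second network reverses a doubly stochastic first one, provided the weights are symmetric or the consensus step is at most $2/3$. It then reduces to one matrix inequality (Theorem 1).
2) Under the common-root assumption alone, no safety factor suffices. This holds with eight agents under exact communication (Theorem 2). On a larger network it holds for every compression rate, once the consensus step and the gain are scaled down together (Theorem 3).
3) For every safety factor, there is one microgrid that passes the test and on which convergence of the uncompressed algorithm from a given initial dispatch is undecidable (Theorem 4). We know of no earlier undecidability result under Kalman's hypothesis.

*Notation:* $\mathbf 1$ is the vector of ones, and $\|\cdot\|$ is the maximum norm or its induced matrix norm. $|B|$ is the entrywise absolute value, and $\prec,\preceq$ denote the semidefinite order. The map $\sigma$ clips each entry to $[0,1]$.

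## II. Problem Formulation and Preliminaries

### A. Graph Theory

The $N$ agents use a row-stochastic matrix $W^a$ and a column-stochastic matrix $W^b$. A positive $(i,j)$ entry means that $j$ sends to $i$. For $s\in\{a,b\}$, put $L^s=I-W^s$ and $W^s_\alpha=I-\alpha L^s$.

*Assumption 1* [1], [4]: Some agent reaches every agent in the first network and is reached from every agent in the second.

### B. Optimization Problem

The ED problem is

$$\min\sum_i(a_ip_i^2+b_ip_i)\quad\text{s.t.}\quad\sum_ip_i=\sum_ip_i^d,\quad p_i^{\min}\le p_i\le p_i^{\max},\tag{1}$$

where $a_i>0$ and $\sum p_i^{\min}<\sum p_i^d<\sum p_i^{\max}$. Powers are measured from nominal values and may be negative.

Let $p_i(\lambda)$ be $(\lambda-b_i)/(2a_i)$ clipped to the limits. The optimum is $p_i^\star=p_i(\lambda^\star)$ for some $\lambda^\star$. Agent $i$ is a *DER* with slope $\gamma_i=1/(2a_i)$ if $p_i^{\min}<p_i^{\max}$. Otherwise it is a *load agent*, and $\gamma_i=0$. Put $\Gamma=\operatorname{diag}(\gamma_i)$. A *microgrid* consists of these data together with $W^a$ and $W^b$.

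### C. Compressed Algorithm

In matrix form, the algorithm of [1] is

$$\begin{aligned}
\lambda_{k+1}&=\lambda_k-\alpha L^a\hat\lambda_k+\epsilon y_k, & p_{i,k}&=p_i(\lambda_{i,k}),\\
y_{k+1}&=y_k-\alpha L^b\hat y_k-(p_{k+1}-p_k), & \hat x_k&=\hat x_{k-1}+\beta C_\varphi(x_k-\hat x_{k-1}).
\end{aligned}\tag{2}$$

Here $x=(\lambda,y)$, the consensus step is $\alpha\in(0,1]$, the gain is $\epsilon>0$, and $\beta\in(0,1]$. The compressor acts entrywise and satisfies $|C_\varphi(v)-v|\le\varphi|v|$ with $\varphi<1$. Write $\varphi_\beta=1-(1-\varphi)\beta$. *Exact communication* means $\varphi_\beta=0$, so that $\hat x=x$.

Given an initial dispatch $p_0$ within the limits, the algorithm starts from

$$\lambda_{i,0}=2a_ip_{i,0}+b_i,\qquad y_0=p^d-p_0,\qquad \hat x_{-1}=0.\tag{3}$$

It preserves the balance

$$\mathbf 1^\top(y_k+p_k-p^d)=0.\tag{4}$$

### D. Objective

If the slopes are frozen at $D=\operatorname{diag}(d_i)$, the uncompressed iteration matrix is

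$$M_D=\begin{bmatrix}W_\alpha^a&\epsilon I\\ \alpha DL^a&W_\alpha^b-\epsilon D\end{bmatrix}.$$

It conserves $\mathbf 1^\top(y+D\lambda)$.

*Definition 1:* The *eigenvalue test* is passed with margin $K\ge1$ if, for every nonzero diagonal $D$ with $0\preceq D\preceq K\Gamma$, the restriction of $M_D$ to $\mathbf 1^\top(y+D\lambda)=0$ has spectral radius below one.

The spectrum depends on $\epsilon$ and $D$ only through $\epsilon D$. Margin $K$ thus means that all these linearizations are stable at every gain up to $K\epsilon$. Our objective is to determine what this implies for (2).

## III. Network Design and Analysis

This section first describes a class of networks that can realize prescribed filters. The convergence results follow.

### A. Networks With a Common Root

A *core* is a set of agents with nonnegative matrices $P^a$ and $P^b$ of spectral radius below one. The row sums of $P^a$ and the column sums of $P^b$ are at most one. Given $K$ and $\mu\in(0,1)$, complete the core as follows.

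- Add a *root* $r$, which is a DER with $\gamma_r=1/(2K)$, $b_r=0$ and limits $\pm10$. Add also a load agent $o$.
- In $W^a$, each core agent places its remaining weight on $r$. Both $r$ and $o$ place weight one on $r$.
- In $W^b$, each core agent sends its remaining fraction to $o$. Both $r$ and $o$ send the fraction $\mu$ to $r$ and $1-\mu$ to $o$.

Assumption 1 holds with root $r$. Unless stated otherwise, demands are zero, and load agents have zero output and $b_i=0$.

Take $\epsilon=\alpha$ and exact communication. Let $z$ be the forward shift and put $\zeta=\alpha/(z-1+\alpha)$. This filter averages past values, and it is the unit delay when $\alpha=1$. Set $\tilde p=p-p^d$ and extend sequences by zero to $k<0$. Apart from the free response $(W_\alpha^a)^k\lambda_0$, the algorithm reads

$$\lambda=\zeta(W^a\lambda+y),\qquad y=\zeta W^by-(1-\zeta)\tilde p.$$

Mark core variables by the subscript $c$. Eliminating $y$ with the help of (4) gives

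$$\lambda_c=-G\tilde p_c+g^a\lambda_r,\qquad G=\zeta(1-\zeta)(I-\zeta P^a)^{-1}(I-\zeta P^b)^{-1},\tag{5}$$

$$(1-\zeta)(\lambda_r+\zeta\tilde p_r)=-\mu\zeta^2(\tilde p_r+g^b\tilde p_c),\tag{6}$$

where

$$g^a=\zeta(I-\zeta P^a)^{-1}(I-P^a)\mathbf 1,\qquad g^b=\zeta\mathbf 1^\top(I-P^b)(I-\zeta P^b)^{-1}.$$

Each entry of $g^a$ and $g^b$ is a power series whose coefficients are nonnegative and sum to one.

### B. Supporting Lemmas

The first lemma reduces the test to the core.

*Lemma 1:* Suppose $I+G(\zeta)D_c$ is nonsingular for all complex $|\zeta|\le1$ and all diagonal $0\preceq D_c\preceq K\Gamma_c$. Then, for all small $\mu$, the completed microgrid passes the test with margin $K$ for every $\epsilon=\alpha\in(0,1]$. Moreover, (6) with $\tilde p_r=\gamma_r\lambda_r$ implies

$$\sup_k|\lambda_{r,k}|\le6K\sum_{i\in\text{core}}\sup_k|\tilde p_{i,k}|.\tag{7}$$

*Lemma 2:* Let $h(\zeta)=\sum_{t=0}^{t_0}h_t\zeta^t$ have nonnegative square matrix coefficients, and let $\ell\ge\max\{1,\|h(1)\|\}$ be an integer. There is a core, with nilpotent $P^a$ and $P^b$, that consists of *terminals* and additional load agents. Its matrix $G$, restricted to the terminals, is

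$$\zeta(1-\zeta)I+\zeta^{\ell+2}(1-\zeta)h(\zeta).$$

The columns of $P^a$ at the terminals are zero.

Call a function a *bump* if it is continuous and piecewise linear with rational vertices, vanishes outside $[0,2]$, and rises monotonically to one before falling monotonically to zero. For compactly supported $f$ and an integer $n\ge1$, write

$$[f]_n=(1-\zeta)\sum_{m\in\mathbb Z}f(m/n)\zeta^m.$$

The next lemma is the main construction.

*Lemma 3:* Let $B$ be a rational square matrix, $\phi$ and $\chi$ bumps, $K\ge1$, and $\eta\in(0,1/4]$ rational. There exist integers $q\ge2$ and $\tau\ge q+3$, a rational $\gamma\in(0,\eta]$, and continuous piecewise linear functions $\phi_\pm,\pi$ supported in $[-q,q]$, with the following properties.

1) $\phi_\pm=\sum_j\rho_{\pm,j}\phi(\cdot-2j)$, where $\rho_{\pm,0}=1$ and $|\rho_{\pm,j}|\le\eta$ for $j\ne0$.
2) $\pi=1$ on $[0,2]$, and $|\pi'|\le\eta$.
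3) For every $n$, there is a core as in Lemma 2, with rational weights, that satisfies the hypothesis of Lemma 1. Its DERs have slope $\gamma$ and form two layers. With $\xi_\pm=\tilde p_\pm/\gamma$, equation (5) becomes
$$\lambda_\pm=\zeta^{n\tau}\big([\phi_\pm]_nB-[\pi]_n|B|\big)\xi_\mp-\gamma\zeta(1-\zeta)\xi_\pm+g^a_\pm\lambda_r.\tag{8}$$
4) A demand $\gamma$ at one designated load agent adds the unit step response of $\|B\|\zeta^{n\tau}[\chi]_n$ to each entry of $\lambda_+$.

*Remark 1:* Each of the two filters in (8) reproduces a pulse together with many small echoes. The echoes are chosen so that the product of the filters is small at every frequency. Every linearized loop therefore has a small gain. A capacity limit removes the echoes between the two filters, and the pulse survives.

*Lemma 4:* Identify a sequence $\xi$ with the step function $\xi(t)=\xi_{\lfloor nt/\alpha\rfloor}$. Let $f$ be continuous, piecewise linear and compactly supported in $[0,\infty)$. Then

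$$\sup_t\big|([f]_n\xi)(t)-(f'*\xi)(t)\big|\to0\qquad(n\to\infty),$$

uniformly over $\alpha\in(0,1]$ and $|\xi|\le1$.

*Proof of Lemmas 1–4:* See Appendix A. ∎

*Lemma 5* [12]: There are a rational matrix $A$, a rational vector $c$, and a computable map from words to rational vectors $v_0\in[0,1]^m$ with the following property. Let $v_{t+1}=\sigma(Av_t+c)$. If a fixed universal Turing machine does not halt on the word, the first entry of $v_t$ is always zero. Otherwise, that entry is zero until a step at which it equals one.

### C. Convergence Analysis

We begin with networks for which the test is valid.

*Theorem 1:* Let Assumption 1 hold, let $W^a$ be doubly stochastic, and let $W^b=(W^a)^\top$. Suppose that $W^a$ is symmetric or that $\alpha\le2/3$. The test is passed with margin one if and only if

$$\epsilon\Gamma\prec Q:=\tfrac12(I+W_\alpha^a)^\top(I+W_\alpha^a).\tag{9}$$

In that case, under exact communication, $p_k\to p^\star$ from every initial dispatch.

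*Proof:* See Appendix B. ∎

All microgrids in the remaining theorems satisfy Assumption 1.

*Theorem 2:* For every $K\ge1$, there is a microgrid with three DERs and five load agents that passes the test with margin $K$ at $\alpha=\epsilon=1$, but on which the uncompressed algorithm has a cycle of period three. Along the cycle, two DERs alternate between their limits. The cycle attracts all nearby states satisfying (4), and it is reached from an initialization (3).

*Proof:* See Appendix C. ∎

The failure does not depend on taking large steps or on communicating exactly.

*Theorem 3:* For every $K\ge1$, there are a microgrid with three DERs and finitely many load agents, an initial dispatch, and $\vartheta_0>0$ with the following properties.

1) The test is passed with margin $K$ for every $\epsilon=\alpha\in(0,1]$.
2) If $\epsilon=\alpha$ and $\alpha\varphi_\beta/(1-\varphi_\beta)\le\vartheta_0$, then, for every compressor of rate $\varphi$, two DERs reach both of their limits infinitely often.

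*Proof:* See Appendix D. ∎

*Theorem 4:* For every $K\ge1$, there is a microgrid with rational data, including load agents, that passes the test with margin $K$ at $\alpha=\epsilon=1$ and has the following property. Given a rational initial dispatch, it is undecidable whether the uncompressed algorithm satisfies $p_k\to p^\star$. This remains true for runs in which total supply equals total demand at every iteration.

*Proof:* See Appendix E. ∎

*Remark 2:* Theorems 2–4 are consistent with the small-gain results of [1], [4], [5], whose bounds depend on the network. They show that such a bound cannot be replaced by any fixed fraction of the gain allowed by the eigenvalue test.

## IV. Examples

The following examples are exact and use no simulation.

### A. Case Study 1: Admissible Gains

The data in [1] have $\min_i a_i=0.074$ and $\alpha=0.3$. For doubly stochastic $W^a$, the singular values of $I+W_\alpha^a$ are at least $2(1-\alpha)$, so $Q\succeq0.98I$. With transposed weights, Assumption 1 and exact communication, Theorem 1 gives convergence for every $\epsilon\le0.145$.

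### B. Case Study 2: An Eight-Agent Cycle

Fix $\gamma\in(0,1]$ and put $\theta=1-\gamma^2/32$. The core has DERs 1 and 2, both of slope $\gamma$, and load agents 3–6. Its nonzero weights are

$$P^a_{16}=1,\quad P^a_{66}=\tfrac12,\quad P^a_{24}=\tfrac34,\quad P^a_{25}=\tfrac14,$$

$$P^b_{31}=P^b_{43}=P^b_{54}=P^b_{62}=1,\quad P^b_{35}=\theta.$$

Table I gives the remaining DER data and the cycle used in Theorem 2.

**TABLE I.** DER data and values at $k\equiv0,1,2\pmod 3$

| DER | $b_i$ | Limits | $p_{i,k}$ | $\lambda_{i,k}-b_i$, up to $O(\mu)$ |
|---|---|---|---|---|
| 1 | $5/2$ | $[0,\gamma]$ | $(\gamma,0,0)$ | $(3/2,\ -1/2-\gamma,\ -17/2+\gamma)$ |
| 2 | $8/\gamma$ | $[0,7]$ | $(0,0,7)$ | $(-7,\ 7-32/\gamma,\ 8/\gamma)$ |

## V. Conclusion

For the transposed networks of Theorem 1, the eigenvalue test guarantees convergence of the uncompressed algorithm. When the networks only share a root, capacity limits can sustain oscillations and universal computation at any prescribed gain margin. The counterexamples use very small weights, and those of Theorems 3 and 4 use very many load agents. It remains open whether the test is valid for a single directed network with $W^a=W^b$, and whether convergence from *all* initial dispatches is decidable for microgrids that pass it.

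## Appendix A: Proofs of Lemmas 1–4

### A. Proof of Lemma 1

For $\epsilon=\alpha$, the matrix $M_D$ equals $(1-\alpha)I$ plus $\alpha$ times its value at $\alpha=1$. It therefore suffices to take $\alpha=1$.

Suppose an eigenvector in the hyperplane of Definition 1 has eigenvalue $1/\zeta$ with $|\zeta|\le1$. It satisfies (5) and (6) with $\tilde p=D\lambda$, so $\lambda_c=(I+GD_c)^{-1}g^a\lambda_r$. If $\lambda_r=0$, then $\lambda_c$, $y_c$, $y_r$, $y_o$ and $\lambda_o$ vanish in turn. Hence $\lambda_r\ne0$, and

$$1-\zeta+\mu f_D(\zeta)=0,\qquad f_D=\zeta^2\,\frac{d_r+g^bD_c(I+GD_c)^{-1}g^a}{1+d_r\zeta}.$$

Since $d_r\le1/2$, compactness gives a Lipschitz constant $C$ for $f_D$ on the closed disk that is independent of $D$ and $\mu$. Since $G(1)=0$, we have $f_D(1)=\operatorname{tr}D/(1+d_r)>0$. The equation can thus be written as

$$(1-\zeta)(1+\mu u)=-\mu f_D(1),\qquad |u|\le C.$$

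If $\mu C<1$, this forces $\operatorname{Re}(1-\zeta)<0$, contradicting $|\zeta|\le1$.

For (7), let $z_1\in(0,1)$ and $z_2\in(-\gamma_r,0)$ be the roots of $(z-1)(z+\gamma_r)+\mu\gamma_r$. Equation (6) gives

$$\lambda_r=-\frac{\mu\zeta^2}{(1-z_1\zeta)(1-z_2\zeta)}\,g^b\tilde p_c.$$

Because $(1-z_1)(1-z_2)=\mu\gamma_r$, the absolute coefficients of this fraction sum to at most $(1-z_2)/(\gamma_r(1+z_2))\le3/\gamma_r=6K$. ∎

### B. Proof of Lemma 2

Attach load agents $(j,1),\dots,(j,\ell+t_0)$ to each terminal $j$. In $P^b$, send the mismatch with weight one along $j\to(j,1)\to\dots\to(j,\ell)$. In $P^a$, agent $(j,s)$ places weight one on $(j,s-1)$ for $s\ge2$. Terminal $i$ places weight $(h_t)_{ij}/\ell$ on $(j,\ell+t)$. All other weights are zero, and the row sums are at most one by the choice of $\ell$.

For each $s\le\ell$ and each $t$, agent $(j,s)$ contributes

$$\frac{(h_t)_{ij}}{\ell}\,\zeta^{\ell+t+1-s}\cdot\zeta^s$$

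to entry $(i,j)$ of $(I-\zeta P^a)^{-1}(I-\zeta P^b)^{-1}$. The terminals contribute the identity. Summing over $s$ and $t$ proves the claim. ∎

### C. Proof of Lemma 3

*1) Echoes.* Define $\rho_{\pm,j}$ by the Riesz products [14]

$$R_\pm(\zeta)=\prod_{l=0}^{2J-1}\big(1\pm\eta(\zeta^{4^l}+\zeta^{-4^l})\big)=\sum_j\rho_{\pm,j}\zeta^j.$$

Distinct signed sums of powers of four are different, which gives property 1. If $\cos^2\omega<1/16$, then $\cos4\omega=1-8\cos^2\omega\sin^2\omega>1/2$. Pairing consecutive factors therefore yields, for $\zeta=e^{\mathrm i\omega}$,

$$0\le R_+R_-=\prod_l\big(1-4\eta^2\cos^2(4^l\omega)\big)\le(1-\eta^2/4)^J.$$

Also $[\phi_\pm]_n=[\phi]_nR_\pm(\zeta^{2n})$, and $|[\phi]_n|\le2$ on the circle because $\phi$ has total variation two. Fix $J$ so that

$$4K^2\|B\|^2(1-\eta^2/4)^J\le\tfrac12.\tag{10}$$

*2) Nonnegative weights.* We have $|\phi_\pm|\le1$, with supports in $[-m_0,m_0]$ for some integer $m_0\ge2$. Put $T_m(t)=\max\{0,1-|t|/m\}$ and

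$$\pi=\frac1{J'}\sum_{l=0}^{J'-1}\big(2T_{2^{l+1}m_0}-T_{2^lm_0}\big),\qquad q=2^{J'}m_0.$$

Then $0\le\pi\le1$, $\pi=1$ on $[-m_0,m_0]$, and $|\pi'|\le1/J'$.

Let $s=|\sin(\omega/2)|$. The formula for the Fejér kernel gives $|[T_m]_n|\le2\min\{mns,1/(mns)\}$. These bounds sum to at most eight along a dyadic sequence of values of $m$. Hence $|[\pi]_n|\le24/J'$ on the circle, for every $n$.

The matrix functions $(\pi|B|-\phi_\pm B)/\gamma$ are entrywise nonnegative. Use their values at $t/n-q$, for $0\le t\le2qn$, as the blocks of $h_t$ from layer $\mp$ to layer $\pm$. Add one terminal that is a load agent, and connect it to layer $+$ through the corresponding samples of $\|B\|\chi/\gamma$.

For fixed $q$ and $\gamma$, we have $\|h(1)\|=O(n)$. There is consequently an integer $\tau\ge q+3$, independent of $n$, for which Lemma 2 applies with $\ell=n(\tau-q)-2$. This gives (8) and property 4.

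*3) Stability.* Since $D_c$ vanishes at load agents, only the DER block of $I+GD_c$ needs to be checked. Write $D_c=\gamma\bar D$ on this block. The block equals $I-X+E$, where

$$X=\zeta^{n\tau}\begin{bmatrix}0&[\phi_+]_nB\\ [\phi_-]_nB&0\end{bmatrix}\bar D,\qquad \|E\|\le K\big(24\|B\|/J'+2\gamma\big).$$

All these matrices are polynomials in $\zeta$, so the bounds on the circle hold on the disk. By (10), $\|X^2\|\le1/2$. Thus $(I-X)^{-1}=(I+X)(I-X^2)^{-1}$ has norm at most

$$2+4K\|B\|(1+2\eta)^{2J}.$$

This bound is independent of $n$, $\tau$, $J'$ and $\gamma$. Choosing $J'\ge1/\eta$ large and $\gamma\le\eta$ small makes $I-X+E$ nonsingular. Finally, choose $\tau$ as in step 2. ∎

### D. Proof of Lemma 4

The coefficient of $\zeta^m$ in $[f]_n$ is $\int_{(m-1)/n}^{m/n}f'$. By linearity, we may replace $f'$ with the indicator $\iota$ of a bounded interval in $[0,\infty)$.

For $m,k\ge1$, the impulse response of $\zeta^m$ is $\alpha\Pr\{S_k=m-1\}$, where $S_k$ is binomial with parameters $(k-1,\alpha)$. The filter therefore has impulse response

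$$g_k=\frac\alpha n\,\mathbb E\,\iota\Big(\frac{S_k+U}{n}\Big),$$

where $U$ is independent and uniform on $[0,1]$.

The function $\tilde g(t)=(n/\alpha)g_{\lfloor nt/\alpha\rfloor}$ is nonnegative and has the same integral as $\iota$. At $k=\lfloor nt/\alpha\rfloor$, the variable $S_k/n$ has mean $t+O(1/n)$ and variance at most $t/n$. Hence $\tilde g\to\iota$ almost everywhere, along any sequence of values of $\alpha$. Scheffé's lemma gives convergence in $L^1$, which is therefore uniform in $\alpha$.

The output at step $k$ equals $(\tilde g*\xi)(\alpha(k+1)/n)$. Since $\iota*\xi$ is 2-Lipschitz, the claim follows. ∎

## Appendix B: Proof of Theorem 1

Write $W=W^a_\alpha$, $L=I-W$, $S=L+L^\top$ and $U=L^\top L$. Then $Q=2I-S+U/2$.

*1) Necessity of (9).* For real $z$, consider the symmetric matrix

$$(zI-W)^\top(zI-W)+\epsilon(z-1)\Gamma.$$

It is positive definite as $z\to-\infty$, and it equals $2(Q-\epsilon\Gamma)$ at $z=-1$. If (9) fails, it has a null vector $\lambda$ at some $z\le-1$. Then $(\lambda,(zI-W)\lambda/\epsilon)$ is an eigenvector of $M_\Gamma$ with eigenvalue $z$. It lies in the hyperplane of Definition 1 because $z\ne1$, so the test fails.

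*2) A frequency inequality.* Assume (9). The rest of the proof follows the passivity argument behind the circle criterion [15]. First,

$$S\succeq\tfrac32U-\tfrac18U^2.\tag{11}$$

For symmetric $W$, this follows from $2l-\frac32l^2+\frac18l^4=\frac18l(l-2)^2(l+4)\ge0$ on $[0,2]$. For $\alpha\le2/3$, it follows from $U\preceq\alpha S$, which holds because $\|W^a\|_2\le1$.

Both $W$ and $W^\top$ preserve $\mathbf 1^\perp$ and are stable on it. Indeed, Assumption 1 and double stochasticity make $W$ irreducible. It is primitive if $\alpha<1$, and in the symmetric case $Q\succ0$ excludes the eigenvalue $-1$.

On $\mathbf 1^\perp$, for $|z|=1$ and $z\ne\pm1$, put

$$Z=\frac{(zI-W^\top)(zI-W)}{z-1},\qquad Y=Z+Q=(z+1)\Big(I+\frac U{2(z-1)}\Big).$$

Then $Y+Y^*=|z+1|^2I$, and (11) gives

$$YY^*=|z+1|^2\Big(I-\frac U2+\frac{U^2}{4|z-1|^2}\Big)\succeq\tfrac12|z+1|^2Q.$$

Hence $Y^*Q^{-1}Y\succeq\frac12|z+1|^2I$, and

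$$Z^*\big(\tfrac12(Z^{-1}+Z^{-*})+Q^{-1}\big)Z=Y^*Q^{-1}Y-\tfrac12|z+1|^2I\succeq0.\tag{12}$$

*3) Convergence.* Put $\check p=p-p^\star$ and $\check\lambda=\lambda-\lambda^\star\mathbf 1$. Along $\mathbf 1$, the balance (4) gives $\check\lambda^\parallel_{k+1}=\check\lambda^\parallel_k-\epsilon\check p^\parallel_k$. Since $Q\mathbf 1=2\mathbf 1$,

$$(\check p_k^\parallel)^\top(\check\lambda_k^\parallel-\epsilon Q^{-1}\check p_k^\parallel)=\frac{\|\check\lambda_k^\parallel\|_2^2-\|\check\lambda_{k+1}^\parallel\|_2^2}{2\epsilon}.$$

On $\mathbf 1^\perp$, the sequence $\check\lambda$ is the output of the stable causal filter $-\epsilon Z^{-1}$ driven by $\check p$, plus a geometrically decaying term. Apply (12) and Parseval's identity to $\check p$ truncated at time $m$. With $\mathcal E_m=\sum_{k\le m}\|\check p_k\|_2^2$, we obtain

$$\sum_{k\le m}\check p_k^\top(\check\lambda_k-\epsilon Q^{-1}\check p_k)\le C(1+\sqrt{\mathcal E_m}).$$

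At each DER, $\check p_i\check\lambda_i\ge\check p_i^2/\gamma_i$, while $\check p_i=0$ at load agents. Also, (9) gives $\epsilon\Gamma^{1/2}Q^{-1}\Gamma^{1/2}\prec I$. The left side is thus at least a fixed positive multiple of $\mathcal E_m$. Hence $\mathcal E_m$ is bounded and $\check p_k\to0$.

*4) Sufficiency for the test.* Step 3 also applies to $\check p=D\check\lambda$ with $0\preceq D\preceq\Gamma$, from any state in the hyperplane. It gives $D\check\lambda_k\to0$. Stability on $\mathbf 1^\perp$ and the balance then give $\check\lambda_k^\perp\to0$ and $y_k\to0$. If $D\ne0$, it follows that $\check\lambda_k\to0$. ∎

## Appendix C: Proof of Theorem 2

Use the core of Section IV-B. By (5),

$$G_{11}=G_{22}=\zeta(1-\zeta),\qquad G_{12}=\frac{2\zeta^3(1-\zeta)}{2-\zeta},\qquad G_{21}=\frac{\zeta^4(1-\zeta)(3+\zeta)}{4(1-\theta\zeta^3)}.$$

*1) The test.* Let $0\le d_1,d_2\le d_0\le1/4$ and $|\zeta|\le1$. Singularity of $I+GD_c$ means that

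$$1-\theta\zeta^3=d_1d_2\Phi,\qquad \Phi=\frac{\zeta^7(1-\zeta)^2(3+\zeta)}{2(2-\zeta)\prod_{i=1}^2(1+d_i\zeta(1-\zeta))}.\tag{13}$$

We have $|1-\zeta^3|\le|1-\theta\zeta^3|+1-\theta\le2|1-\theta\zeta^3|$. As $d_0\to0$, every solution of (13) therefore approaches a cube root of unity, uniformly in $\theta$.

Near $1$, the left side of (13) is nonzero and has modulus at least $|1-\zeta|$, whereas the right side is $O(d_0^2|1-\zeta|^2)$. At the other two cube roots, with $d_1=d_2=0$,

$$\Phi=-\tfrac3{14}(2-3\zeta+5\zeta^2),\qquad\operatorname{Re}\Phi=-\tfrac3{14}.$$

Near those roots, the right side of (13) has nonpositive real part, while the left side has positive real part.

Thus (13) has no solution for some $d_0>0$ that is independent of $\theta$. Choose $\gamma=d_0/K$ and apply Lemma 1.

*2) The cycle.* Set $p_1^d=\gamma/3$ and $p_2^d=7/3$. Prescribe $p_1,p_2$ as in Table I, and leave the root unsaturated. By step 1, the resulting linear system is stable subject to (4). It therefore has a unique 3-periodic solution.

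The inputs $\tilde p_1,\tilde p_2$ have mean zero, so (6) gives $\lambda_r=O(\mu)$. Evaluating (5) with $\zeta^3=1$ yields

$$\lambda_1=(4,2,-6)+\gamma(0,-1,1)+O(\mu),$$

$$\lambda_2=\frac8\gamma(1,-3,2)+(-7,7,0)+O(\mu).$$

These are the values in Table I. For small $\mu$, they saturate both DERs strictly and reproduce the prescribed outputs. We have thus found a cycle of (2). Small deviations satisfying (4) evolve under $M_D$ with only $d_r=\gamma_r$ nonzero, so the cycle is attracting.

*3) Initialization.* Take the state of the cycle at $k=0$. Redistribute the demand as $p_i^d=y_{i,0}+p_{i,0}$, and set $b_i=\lambda_{i,0}$ at the load agents. These changes leave (2) and the total demand unchanged. Now (3) reproduces the state except for $\lambda_{1,0}$ and $\lambda_{2,0}$. These two entries give the same outputs $p_{1,0},p_{2,0}$ and have no other effect, because the corresponding columns of $W^a$ vanish. ∎

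## Appendix D: Proof of Theorem 3

Put $\delta=1/100$. A function with values in $[0,1]$ is a *pulse at* $t_0$ if it equals one on $t_0+[\delta,0.7]$ and vanishes outside $t_0+[0,0.8]$.

Let $\chi$ be a bump that is a pulse at zero. Let $\phi$ rise linearly from zero to one on $[0,1]$ and fall linearly to zero on $[1,1+\delta]$. Apply Lemma 3 with the scalar $B=200$ and $\eta\le\delta/(16K)$. Give the two core DERs limits $[0,\gamma]$ and $b_\pm=50$, so that

$$\xi_\pm=\sigma\big(200(u_\pm-\tfrac14)\big),\qquad u_\pm=\lambda_\pm/200.$$

Give the designated load agent demand $\gamma$, and take $p_0=0$. We choose $n$ in step 2, then $\mu$ by Lemma 1, and finally $\vartheta_0$. For the moment, remove the limits of the root.

*1) Compression errors.* In this step the network is fixed. Constants may depend on it, but not on $\alpha$, $\beta$ or the compressor. Put

$$e=\hat x-x,\qquad\vartheta=\frac{\alpha\varphi_\beta}{1-\varphi_\beta},\qquad V_k=\max_{1\le j\le k}\frac{\|x_j-x_{j-1}\|}{\alpha},\qquad V_0=0.$$

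The compressor bound gives $\|e_0\|\le\varphi_\beta\|x_0\|$ and $\|e_k\|\le\varphi_\beta(\|e_{k-1}\|+\|x_k-x_{k-1}\|)$. Hence

$$\|e_k\|\le\varphi_\beta^{k+1}\|x_0\|+\vartheta V_k.\tag{14}$$

Regard the actual sequence $\tilde p_c$ as a bounded input. The state $w=(\lambda,y+\tilde p)$ obeys

$$w_{k+1}=((1-\alpha)I+\alpha M)w_k+\alpha(F_1\tilde p_{c,k}+F_2e_k)$$

with fixed matrices $M,F_1,F_2$. On the subspace (4), $M$ is similar to the stable restriction of $M_D$ at $\alpha=\epsilon=1$ with only $d_r=\gamma_r$ nonzero. In a suitable norm, $(1-\alpha)I+\alpha M$ thus has norm at most $1-c_0\alpha$ for some $c_0>0$.

Split $w=w^0+w^e$, where $w^e$ is the response to $e$. Then $w^0$ is uniformly bounded, and (14) gives $\|w^e_k\|\le C\vartheta(1+V_k)$. Since each $p_i(\cdot)$ is Lipschitz, (2) gives

$$\|x_{k+1}-x_k\|\le C\alpha(1+\|w_k\|+\|e_k\|).$$

For $\vartheta\le1$, it follows that $V_{k+1}\le C'(1+\vartheta V_k)$. If $C'\vartheta\le1/2$, then $V_k\le2C'$ for all $k$. Therefore $\sup_k\|w_k^e\|=O(\vartheta)$.

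*2) Reduction to a convolution equation.* Use the time scale of Lemma 4, and redefine $\xi_\pm$ as zero for $t<n^{-1/2}$. Put $\psi_\pm=\phi_\pm'-\pi'$, $\chi_+=\chi$ and $\chi_-=0$. We claim that

$$\xi_\pm(t)=\sigma\Big(200\big[(\psi_\pm*\xi_\mp+\chi_\pm)(t-\tau)+\nu_\pm(t)-\tfrac14\big]\Big),\qquad|\nu_\pm|\le\delta/8.\tag{15}$$

For $t<n^{-1/2}$, take $\nu_\pm=0$. For later times, apply (8) to $w^0$. There are four contributions to $\nu_\pm$.

- By (7), the last two terms of (8) contribute at most $(1+18K)\gamma/200<\delta/32$.
- Replacing the filters by convolutions causes an error that tends to zero with $n$, by Lemma 4.
- The initial incremental cost contributes at most $e^{1-\sqrt n}/4$, and redefining $\xi_\pm$ contributes $O(n^{-1/2})$.
- Compression contributes $O(\vartheta)$, by step 1.

The second and third estimates are uniform in $\alpha$ and $\mu$. Choosing $n$, $\mu$ and $\vartheta_0$ in that order proves (15). Moreover, $|p_r|\le9\gamma+O(\vartheta)$, so the limits of the root are never reached when $\vartheta_0$ is small.

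*3) A pulse produces a pulse.* Let $\xi$ be a pulse at zero, and put

$$v(t)=(\phi'*\xi)(t)=\int_{t-1}^t\xi-\frac1\delta\int_{t-1-\delta}^{t-1}\xi.$$

Then $|v|\le1$, and $v$ vanishes outside $(0,2)$. Properties 1 and 2 of Lemma 3 give $|\psi_\pm*\xi-v|\le2\eta\le\delta/8$. Thus $u=\psi_\pm*\xi+\nu$ differs from $v$ by at most $\delta/4$ whenever $|\nu|\le\delta/8$.

On $(-\infty,1]$, the function $v$ is nondecreasing. It has slope one on $[\delta,0.7]$, and $0\le v(\delta)\le\delta$. It therefore reaches $1/4-\delta/4$ at some $t_*\in[0.24,0.26]$. Consequently:

- $u\le1/4$ for $t\le t_*$.
- $u\ge1/4+\delta/2$ on $[t_*+\delta,1]$.
- $v\le0.8-1<0$ on $[1+2\delta,1.7]$, and $v\le0.1$ for $t\ge1.7$. Hence $u<1/4$ for $t\ge1+2\delta$.

Since $t_*+0.7\le1$ and $t_*+0.8\ge1+2\delta$, the function $\sigma(200(u-1/4))$ is a pulse at $t_*$.

*4) Iteration.* The term $\chi_+$ produces a pulse of $\xi_+$ at $t_0=\tau$. By step 3, a pulse of one DER at $t_j$ produces a pulse of the other at some $t_{j+1}\in t_j+\tau+[0.24,0.26]$.

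The input generated by the pulse at $t_j$ is supported in $t_j+\tau+[-q,q+1]$. Since $\tau\ge q+3$, the successive inputs to either DER have disjoint supports. The resulting infinite pulse trains therefore solve (15).

For the given $\nu_\pm$, equation (15) has only one solution that vanishes at negative times, because its right side depends only on values at least $\tau-q$ earlier. The pulse trains are thus the actual outputs. ∎

## Appendix E: Proof of Theorem 4

We may assume that $K$ is an integer. Take $A,c$ from Lemma 5, and let $\mathbf e_1$ denote the first unit vector of the appropriate size. Define

$$\bar A=\begin{bmatrix}1&-\mathbf e_1^\top\\ c&A\end{bmatrix},\qquad\Lambda=\|\bar A\|+1,\qquad B=\bar A+\Lambda\mathbf 1\mathbf e_1^\top.$$

Consider the recursion

$$s_{t+1}=\sigma(Bs_t-\Lambda\mathbf 1),\qquad s_0=(1,v_0).\tag{16}$$

If $s_t=(1,v_t)$, then $s_{t+1}=(1-v_{t,1},v_{t+1})$. If the first entry of $s_t$ is zero, then $s_{t+1}=0$. Hence $s_t$ is eventually zero when the machine halts. Otherwise its first entry is always one.

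*1) The microgrid.* Apply Lemma 3 with this $B$, with $\phi(t)=\chi(t)=\max\{0,1-|t-1|\}$, with $\eta(2\|B\|+1)\le1$, and with $n=1$. Give each core DER limits $[0,\gamma]$ and $b_i=\Lambda$.

Add a disjoint copy of this core whose DERs have limits $[-\gamma,0]$ and $b_i=-\Lambda$. The matrix $G$ of the union is block diagonal, so Lemma 1 applies with a small rational $\mu$. All demands are zero, and $p^\star=0$. This microgrid does not depend on the input word.

Initialize layer $+$ at $\gamma s_0$, its copy at $-\gamma s_0$, and all other outputs at zero. While $\lambda_r=0$, the variables of the two copies are opposite. Their contributions to (6) cancel, so by induction $\lambda_r=0$ forever. Total supply therefore equals total demand at every iteration.

The initial incremental costs of the terminals have no effect for $k\ge1$, since their columns of $P^a$ vanish. Thus (8) holds exactly for $k\ge1$.

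*2) Exact simulation.* We claim that at time $k=t(\tau+1)$, layer $+$ has $\xi_+=s_t$ if $t$ is even, and layer $-$ has $\xi_-=s_t$ if $t$ is odd. At all other times, each layer has zero output.

We argue by induction on $k$. The first term of (8) involves only times in $[k-\tau-q,k-\tau+q]$. This interval lies in the past and contains at most one scheduled time of the opposite layer.

In $[\phi_\pm]_1$, the coefficients of $\zeta$ and $\zeta^2$ are $1$ and $-1$, and all others have modulus at most $\eta$. All coefficients of $[\pi]_1$ have modulus at most $\eta$, and its coefficient of $\zeta$ is zero.

At the scheduled time $(t+1)(\tau+1)$ of a layer, its two preceding outputs vanish. Its incremental cost is therefore exactly $Bs_t$, and its normalized output is $s_{t+1}$ by (16).

For any other time, note that $Bs\ge-\|\bar A\|\mathbf 1$ whenever $s$ has entries in $[0,1]$. Every entry of the incremental cost is then at most

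$$\|\bar A\|+2\eta\|B\|+\gamma\le\Lambda,$$

so the output is zero. This proves the claim.

If the machine halts, then $p_k=p^\star$ for all large $k$. Otherwise some DER reaches its upper limit $\gamma$ infinitely often, so $p_k\not\to p^\star$. The initial dispatch is computable from the word, so deciding convergence would decide the halting problem. ∎

## References

[1] W. Chen, Z. Wang, J. C.-H. Peng, and G.-P. Liu, A novel distributed optimization algorithm with linear convergence for economic dispatch under compressed communication, manuscript.

[2] S. Yang, S. Tan, and J.-X. Xu, Consensus based approach for economic dispatch problem in a smart grid, *IEEE Trans. Power Syst.*, vol. 28, no. 4, pp. 4416–4426, 2013.

[3] R. Wang, Q. Li, B. Zhang, and L. Wang, Distributed consensus based algorithm for economic dispatch in a microgrid, *IEEE Trans. Smart Grid*, vol. 10, no. 4, pp. 3630–3640, 2019.

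[4] S. Pu, W. Shi, J. Xu, and A. Nedić, Push-pull gradient methods for distributed optimization in networks, *IEEE Trans. Autom. Control*, vol. 66, no. 1, 2021.

[5] J. Zhang, K. You, and K. Cai, Distributed dual gradient tracking for resource allocation in unbalanced networks, *IEEE Trans. Signal Process.*, vol. 68, 2020.

[6] Q. Tian, L. Chai, and J. Xu, Exact worst-case convergence rates of distributed gradient tracking methods, 2026, *arXiv:2607.23601*.

[7] R. E. Kalman, Physical and mathematical mechanisms of instability in nonlinear automatic control systems, *Trans. ASME*, vol. 79, 1957.

[8] G. A. Leonov and N. V. Kuznetsov, Hidden attractors in dynamical systems, *Int. J. Bifurcation Chaos*, vol. 23, no. 1, 2013.

[9] W. P. Heath, J. Carrasco, and M. de la Sen, Second-order counterexamples to the discrete-time Kalman conjecture, *Automatica*, vol. 60, 2015.

[10] P. Seiler and J. Carrasco, Construction of periodic counterexamples to the discrete-time Kalman conjecture, *IEEE Control Syst. Lett.*, vol. 5, no. 4, 2021.

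[11] L. Lessard, B. Recht, and A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, *SIAM J. Optim.*, vol. 26, no. 1, pp. 57–95, 2016.

[12] H. T. Siegelmann and E. D. Sontag, On the computational power of neural nets, *J. Comput. Syst. Sci.*, vol. 50, no. 1, pp. 132–150, 1995.

[13] V. D. Blondel, O. Bournez, P. Koiran, and J. N. Tsitsiklis, The stability of saturated linear dynamical systems is undecidable, *J. Comput. Syst. Sci.*, vol. 62, no. 3, pp. 442–462, 2001.

[14] A. Zygmund, *Trigonometric Series*, 2nd ed. Cambridge University Press, 1959.

[15] C. A. Desoer and M. Vidyasagar, *Feedback Systems: Input-Output Properties*. Academic Press, 1975.
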